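\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{fact}{\textbf{Fact}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{The Non-Bayesian Restless Multi-Armed Bandit: A Short Proof of Near-Logarithmic Strict Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user senses one of $N$ identical two-state Markov channels in each slot and is rewarded when that channel is free. For $N=2,3$, one of two round-robin policies is optimal, and the transition matrix decides which. Dai, Gai, Krishnamachari and Zhao showed that a user who does not know the matrix can attain near-logarithmic regret by running the UCB1 rule on these two policies, in blocks of slowly growing length. We give a short proof of their theorem that uses no concentration inequality. It counts the blocks whose average reward is misleading. The law of large numbers and the ratio test control this count, and the rest of the analysis of UCB1 takes place on a single sample path. The proof works for every exploration constant $L>0$, where the original requires $L>2$.
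\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{estless} multi-armed bandit (RMAB) problems model repeated choices among resources that keep changing while they are not in use. Each arm is a Markov chain, and the player sees only the arm it plays. The problem is called Bayesian when the transition probabilities are given, and non-Bayesian when they have to be learned. A learner is judged by its regret, the expected reward it loses against a genie who knows the model. The regret is \emph{strict} if the genie may use any policy, and \emph{weak} if the genie must keep to one arm.

Dai, Gai, Krishnamachari and Zhao~\cite{Dai} bounded the strict regret for a spectrum access problem in which the genie always uses one of two known policies. Their algorithm chooses between the two by the UCB1 index~\cite{Auer} and follows each choice for a block of slots. Its regret after $n$ slots is $O(G(n)\ln n)$, where the current block length $G(n)$ may diverge as slowly as one likes.

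Their proof adapts the usual analysis of UCB1 to block averages, which are biased and dependent. It extends the Chernoff--Hoeffding bound, estimates the bias by diagonalizing a $2^N$-state chain, and introduces four burn-in thresholds to dispose of the early blocks. It then shows that both policies pass these thresholds and takes a union bound over three indices.

We prove the same theorem, for the same algorithm, without any of these steps. The reason this is possible is that growing blocks lose their fluctuations as well as their bias. It is therefore enough to know that the probability of a misleading block tends to zero, at any rate whatever. We import only the textbook limit theorems for finite Markov chains and, as~\cite{Dai} does, the known description of the genie. We also prove that the two policies have different throughputs, which~\cite{Dai} uses tacitly, and we treat the degenerate matrices separately.

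\section{Related Work}

\subsection{Bayesian MAB}

Restless bandits were introduced by Whittle~\cite{Whittle}. For identical two-state channels, Zhao, Krishnamachari and Liu~\cite{Zhao} showed that the myopic policy is a round robin that depends only on the sign of the correlation, and that it is optimal for $N=2$. The chain of ordered channel states used below is theirs. Ahmad \emph{et al.}~\cite{Ahmad} proved optimality for $N=3$, and for every $N$ under positive correlation. We follow their description of the policy by an ordered list.

\subsection{Non-Bayesian MAB}

Auer, Cesa-Bianchi and Fischer~\cite{Auer} analyzed UCB1 for i.i.d.\ rewards. For restless arms, logarithmic weak regret was obtained in~\cite{Tekin,Liu}, and Hira \emph{et al.}~\cite{Hira} recently obtained near-logarithmic weak regret when the states are hidden. Against stronger genies, Filippi, Capp\'e and Garivier~\cite{Filippi} and Barak \emph{et al.}~\cite{Barak} prove logarithmic bounds under gap conditions. Their algorithms estimate the transition probabilities and differ from the one studied here.

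Apart from~\cite{Dai}, the closest analysis is that of Mazumdar \emph{et al.}~\cite{Mazumdar}, who run UCB over finitely many policies of a Markov decision process. They treat block averages by the Azuma--Hoeffding inequality with a bias correction. This offers an alternative to the extended Chernoff--Hoeffding bound of~\cite{Dai}, but it still rests on a tail estimate matched to the exploration bonus.

Several ideas in our proof have precedents. Cowan and Katehakis~\cite{Cowan} and Fan and Glynn~\cite{Fan} study index policies path by path through the strong law, and obtain almost sure asymptotics. A random time after which an index can be trusted appears in the analysis of KL-UCB in~\cite[Ch.~10]{Lattimore}, where its mean is bounded by Chernoff's inequality. Counting inaccurate blocks is familiar from the median-of-means estimator~\cite{Lugosi}. Our last step is the performance difference identity~\cite{Kakade}; a decomposition of the same kind is~\cite[Lemma~1]{Barak}. What we add is mainly the proof of Lemma~\ref{lem:count}, in which the divergence of the block lengths alone makes the random time integrable.

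\section{A Counting Approach to the Meta-Policy}

Fix two levels $v<u$ between the throughputs of the two policies. Call a block \emph{misleading} if it uses the better policy and averages less than $u$, or uses the worse policy and averages more than $v$. A small fraction $\delta$ of misleading blocks does no harm. Let $W$ be the largest amount by which the number of misleading blocks of a policy ever exceeds that fraction.

The exploration bonus after $t$ slots and $s$ blocks of a policy is $\sqrt{L\ln t/s}$. It covers the excess $W$, for all $s$ at once, as soon as $t\ge e^{W/L}$. From then on the worse policy is chosen only logarithmically often. So the only probabilistic estimate needed for the meta-policy is $\E e^{W/L}<\infty$, and this will follow from the ratio test.

\section{Spectrum Access with an Unknown Model}

There are $N\ge2$ independent channels. Each is a Markov chain on $\{0,1\}$, where $1$ means free, with the same unknown transition matrix $\bP=(p_{ij})$. Channel $i$ is free in slot $1$ with probability $\omega_i(1)$. In slot $t$ the user senses one channel and receives its state $Y_t$ as the reward. The regret of a policy $\pi$ is
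\[
R(n)=\E^{\pi^*}\sum_{t=1}^nY_t-\E^{\pi}\sum_{t=1}^nY_t ,
\]
where $\pi^*$ is optimal for the known model.

Put $\rho=p_{11}-p_{01}$, so that a channel in state $z$ is free in the next slot with probability $p_{01}+\rho z$. We call $\bP$ \emph{regular} if $0<|\rho|<1$ and neither state is absorbing.

\section{Policy Construction}

The user keeps a list of the channels, initially in non-increasing order of $\omega_i(1)$, and always senses the first one. The two policies update the list after each slot as follows.
\begin{itemize}
\item \textbf{Policy $\pi_1$:} if the sensed channel was busy, move it to the end of the list.
\item \textbf{Policy $\pi_2$:} do the same, and then, whatever was observed, reverse the list.
\end{itemize}
Let $(g,b)=(1,2)$ if $\rho\ge0$ and $(g,b)=(2,1)$ if $\rho<0$. Thus $\pi_g$ will be the good policy and $\pi_b$ the bad one.

Algorithm~\ref{alg} is the policy of~\cite{Dai}. Its parameters are a constant $L>0$ and a non-decreasing divergent sequence $\{K_i\}$ of positive integers.\footnote{The pseudocode printed in~\cite{Dai} advances the clock $t$ by $K_{i+1}$ in place of $K_i$. We use only that $i-1\le t\le K_1+\dots+K_i$ when block $i$ is chosen, which holds for both versions.}

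\begin{algorithm}[ht]
\caption{The sensing policy of Dai \emph{et al.}}
\label{alg}
\begin{algorithmic}[1]
\State Play $\pi_1$ for a block of $K_1$ slots, then $\pi_2$ for a block of $K_2$ slots.
\For{$i=3,4,\dots$}
\State Let $t$ be the number of slots played so far.
\State Let $s_j$ be the number of blocks of $\pi_j$ so far, and $\bar A_j$ the mean of their $s_j$ average rewards.
\State Choose $j\in\{1,2\}$ with the largest index $\bar A_j+c_{t,s_j}$, where $c_{t,s}=\sqrt{(L\ln t)/s}$.
\State Play $\pi_j$ for a block of $K_i$ slots.
\EndFor
\end{algorithmic}
\end{algorithm}

As in~\cite{Dai}, a policy chosen twice in a row simply continues. When the policy changes, we allow the new one to start from any list determined by past observations, so no particular hand-over rule is needed. The one exception is $\bP=I$, which lies outside the proof in~\cite{Dai} because the throughput then depends on the initial state. For that matrix we assume that the list is passed on as it stands.

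Let $X_t\in\{0,1\}^N$ be the vector of channel states in slot $t$, in list order. Its first coordinate is $Y_t$. While $\pi_j$ is in use, $X_t$ is a Markov chain: the coordinates are reordered as above, and then each moves independently according to $\bP$. We write $Q_j$ for its transition matrix, and $\Prob^j_x$, $\E^j_x$ for its law and expectation when $X_1=x$.

\section{Regret Analysis}

Let $G(n)$ be the length of the block that contains slot $n$. No block begun by slot $n$ is longer than $G(n)$.

\begin{theorem}\label{thm}
Let $N\in\{2,3\}$, and fix $L>0$ and $\{K_i\}$. For every $\bP$ there are constants $Z_1,\dots,Z_4$ such that, for all initial probabilities and all $n\ge1$, Algorithm~\ref{alg} satisfies
\[
R(n)\le Z_1G(n)\ln n+Z_2\ln n+Z_3G(n)+Z_4 .
\]
\end{theorem}

For $L>2$ this is Theorem~1 of~\cite{Dai}. There too the parameters of the algorithm are regarded as fixed: the constants given in that paper involve $L$ and an index $q$ defined from $\{K_i\}$. Here only $Z_3$ and $Z_4$ involve $\{K_i\}$.

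We need two known facts and two lemmas. The first fact serves only to identify the genie.

\begin{fact}[{\cite[Thms.~1 and~2]{Zhao}, \cite[Secs.~III--V]{Ahmad}}]\label{fact:opt}
Started from the sorted list, $\pi_g$ is the myopic policy. It maximizes the expected total reward over every finite horizon if $N\in\{2,3\}$ or $\rho\ge0$.
\end{fact}

\begin{fact}[{\cite[Chs.~1 and~4, App.~C]{Levin}}]\label{fact:mc}
Suppose that some power of a finite stochastic matrix $Q$ has all entries positive. Then $Q$ has a stationary law $\mu$, which is positive at every state. From every starting state $x$, $Q^t(x,\cdot)\to\mu$ geometrically fast, and the time average of any function of the chain converges almost surely to its mean under $\mu$.
\end{fact}

The first lemma says that the starting state matters little and that long blocks tell the policies apart. Write
\[
V_k(x)=\E^g_x\sum_{t=1}^kY_t,\qquad \bar Y_k=\frac1k\sum_{t=1}^kY_t .
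\]

\begin{lemma}\label{lem:chain}
Let $\bP$ be regular. There are constants $C$ and $0\le v<u\le1$, depending only on $\bP$ and $N$, such that for all states $x,y$,
\begin{gather}
|V_k(x)-V_k(y)|\le C\quad\text{for all }k\ge0,\label{eq:span}\\
\Prob^g_x\{\bar Y_k<u\}+\Prob^b_x\{\bar Y_k>v\}\to0\quad\text{as }k\to\infty.\label{eq:lln}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Since $\bP$ is not a permutation matrix, it has a positive column, say column $a$. Row $a$ is then positive too, because $a$ is not absorbing. So every state leads to every state in two steps by way of $(a,\dots,a)$, and Fact~\ref{fact:mc} applies to $Q_1$ and $Q_2$. Let $\mu_j$ be the stationary law of $Q_j$, and let $U_j=\mu_j\{x_1=1\}$ be the throughput of $\pi_j$.

In state $x$, the channel to be sensed next is currently in state $\max(x_1,x_2)$ under $\pi_1$, and $\min(x_1,x_N)$ under $\pi_2$. By stationarity,
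\begin{align*}
U_1&=p_{01}+\rho\,\bigl(U_1+\mu_1\{x_1<x_2\}\bigr),\\
U_2&=p_{01}+\rho\,\bigl(U_2-\mu_2\{x_1>x_N\}\bigr).
\end{align*}
Subtracting shows that $(1-\rho)(U_1-U_2)$ is a positive multiple of $\rho$, so $U_g>U_b$. Choose $U_b<v<u<U_g$. Convergence of time averages gives~\eqref{eq:lln}. Geometric convergence gives~\eqref{eq:span}, with $C=2\max_x\sum_{t\ge1}|\E^g_xY_t-U_g|$.
\end{IEEEproof}

The second lemma bounds the number $T(n)$ of blocks of $\pi_b$ begun by slot $n$.

\begin{lemma}\label{lem:count}
Assume~\eqref{eq:lln} and put $\delta=(u-v)/4$. There is a finite $M$, independent of $n$ and of the initial state, such that
\[
\E\,T(n)\le L\delta^{-2}\ln n+M+2 .
\]
\end{lemma}

\begin{IEEEproof}
Recall that a block is misleading if it uses $\pi_g$ and averages less than $u$, or uses $\pi_b$ and averages more than $v$. Let $B_{j,s}$ be the number of misleading blocks among the first $s$ blocks of $\pi_j$; a block that is never played is not counted. Set
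\[
W=\sup_{j\in\{1,2\},\ s\ge0}\,(B_{j,s}-\delta s)\ \ge0 .
\]

Let $\epsilon_r$ be the supremum of the left side of~\eqref{eq:lln} over all $x$ and all $k\ge K_r$. Then $\epsilon_r\to0$. The $r$th block of $\pi_j$ has length at least $K_r$. By the Markov property, given all channel states and actions up to its first slot, it is misleading with probability at most $\epsilon_r$. Conditioning block by block gives $\E e^{B_{j,s}/L}\le\prod_{r\le s}(1+e^{1/L}\epsilon_r)$. Bounding a supremum by a sum, we obtain
\begin{equation}\label{eq:M}
\E e^{W/L}\le M:=2\sum_{s\ge0}\ \prod_{r=1}^{s}e^{-\delta/L}\bigl(1+e^{1/L}\epsilon_r\bigr).
\end{equation}
The ratio of consecutive terms tends to $e^{-\delta/L}<1$, so $M$ is finite.

Now fix a sample path and a decision made with $t\ge e^{W/L}$, that is, with $W\le L\ln t$. For both $j$ and all $s\ge1$,
\[
\frac{B_{j,s}}{s}-\delta\le\min\Bigl\{1,\frac Ws\Bigr\}\le\sqrt{\frac Ws}\le c_{t,s}.
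\]
Block averages lie in $[0,1]$, so $\bar A_g\ge u-B_{g,s_g}/s_g$ and $\bar A_b\le v+B_{b,s_b}/s_b$. The two indices therefore satisfy
\[
\bar A_g+c_{t,s_g}\ge u-\delta,\qquad
\bar A_b+c_{t,s_b}\le v+\delta+2c_{t,s_b}.
\]
Since $u-v=4\delta$, this decision can select $\pi_b$ only if $c_{t,s_b}\ge\delta$, that is, only if $s_b\le L\delta^{-2}\ln t$. At all other decisions, $s_b\le t<e^{W/L}$.

Apply these bounds to the last block of $\pi_b$ completed by slot $n$. Counting that block and at most one unfinished block, we get
\[
T(n)\le L\delta^{-2}\ln n+e^{W/L}+2 .
\]
(If there is no such block, or it is the initial one, then $T(n)\le2$.) Take expectations and use~\eqref{eq:M}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
Let $\bP$ be regular; the degenerate matrices are checked in the Appendix. By Fact~\ref{fact:opt}, the genie earns $\E V_n(X_1)$. Along the trajectory of Algorithm~\ref{alg}, put
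\begin{align*}
D_t&=V_{n-t+1}(X_t)-Y_t-V_{n-t}(X_{t+1})\\
&=(Q_gV_{n-t})(X_t)-V_{n-t}(X_{t+1}),\qquad 1\le t<n .
\end{align*}
The first form telescopes, and $V_1(X_n)=Y_n$, so $R(n)=\sum_{t<n}\E D_t$. The second form and~\eqref{eq:span} give $D_t\le C$.

Whether slots $t$ and $t+1$ both use $\pi_g$ is known at the end of slot $t$. If they do, $X_{t+1}$ has conditional law $Q_g(X_t,\cdot)$, and $D_t$ has conditional mean zero. For every other $t<n$, slot $t$ or slot $t+1$ lies in a block of $\pi_b$, and each such block accounts for at most $G(n)+1$ values of $t$. By Lemma~\ref{lem:count},
\begin{align*}
R(n)&\le C\,(G(n)+1)\,\E\,T(n)\\
&\le C\,(G(n)+1)\bigl(L\delta^{-2}\ln n+M+2\bigr).
\end{align*}
This is the theorem, with $Z_1=Z_2=CL/\delta^2$ and $Z_3=Z_4=C(M+2)$.
\end{IEEEproof}

The two extensions noted in~\cite{Dai} follow as well.

\textbf{Remark 1:} The restriction on $N$ entered only through Fact~\ref{fact:opt}. For every $N\ge2$, the bound holds against the myopic policy, and hence against the optimal policy when $\rho\ge0$.

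\textbf{Remark 2:} A user who does not know the initial probabilities may start from any list. By~\eqref{eq:span}, this changes $\E V_n(X_1)$ by at most $C$, which is added to $Z_4$.

\section{An Example}

For $N=2$ the constants of Lemma~\ref{lem:chain} can be read off directly. If the two channels are free in slot $t$ with probabilities $\alpha$ and $\beta$, then $\E Y_{t+1}$ equals $p_{01}+\rho(\alpha+\beta-\alpha\beta)$ under $\pi_1$ and $p_{01}+\rho\alpha\beta$ under $\pi_2$. With $\omega=p_{01}/(1-\rho)$, this gives
\[
U_1=\omega+\rho\,\omega(1-\omega),\qquad U_2=\omega-\rho\,\omega(1-\omega).
\]
A change of initial state moves $\alpha$ and $\beta$ by at most $|\rho|^{t-1}$ each, so~\eqref{eq:span} holds with $C=(1+|\rho|)/(1-|\rho|)$. The two systems simulated in~\cite{Dai} have $\omega=1/2$ and $\rho=\pm0.4$. For both, $U_g=0.6$, $U_b=0.4$ and $C=7/3$.

\section{Conclusion}

The near-logarithmic regret bound of Dai \emph{et al.} rests on two qualitative properties. The value of the good policy depends boundedly on the starting state, and long blocks separate the two policies with probability tending to one. Lemma~\ref{lem:count} and the telescoping step use nothing else about the channels, so they apply to any two policies on a common finite state space that satisfy~\eqref{eq:span} and~\eqref{eq:lln}. We have not tried to make the constants small.

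\appendices
\section{Degenerate Transition Matrices}

If $\rho=0$, every policy has expected reward $p_{01}$ in each slot after the first, so $R(n)\le1$.

If $0<|\rho|<1$ and one state is absorbing, a channel stays in the other state with probability $\rho$ per slot. The channels then disagree in slot $t$ with probability at most $N\rho^{t-1}$, so $R(n)\le N/(1-\rho)$ for every policy.

If $|\rho|=1$, the channels are deterministic once we condition on $X_1$. In each case below we give a set $\mathcal X$ of states that neither policy nor a hand-over can leave, such that the regret is zero when $X_1\notin\mathcal X$. We check that, from any state in $\mathcal X$, policy $\pi_g$ sees fewer than $N$ zeros in all and $\pi_b$ never earns in two consecutive slots. Then~\eqref{eq:span} and~\eqref{eq:lln} hold on $\mathcal X$ with $C=N$, $u=3/4$ and $v=2/3$, and the proofs of Lemma~\ref{lem:count} and Theorem~\ref{thm} apply with $\mathcal X$ as the state space.

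\emph{Case $\rho=-1$.} Every channel flips in every slot. Let $\mathcal X$ be the set of non-constant vectors; outside it the channels always agree. The bad policy $\pi_1$ stays after a $1$ and so sees a $0$ next. Under $\pi_2$, a state $(0,x_2,\dots,x_N)$ is followed by a rewarded slot and then by the state $(x_2,\dots,x_N,0)$. So fewer than $N$ zeros are seen before the state takes the form $(1,\dots,0)$, with first entry $1$ and last entry $0$. Policy $\pi_2$ preserves this form.

\emph{Case $\rho=1$.} The channels are frozen, and the list is passed on at a change of policy. Both updates preserve the zero vector and the set $\{x_1=x_N=1\}$, and on each of these the reward is constant. Let $\mathcal X$ consist of all other vectors. From a state in $\mathcal X$, the update of $\pi_1$ leaves a $0$ in the last place and that of $\pi_2$ leaves a $0$ in the first place. Hence $\mathcal X$ is preserved, and $\pi_2$ earns nothing after its first slot. The good policy $\pi_1$ reaches a free channel after fewer than $N$ zeros and stays there.

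In both cases, reordering the initial list changes the total reward of $\pi_g$ by less than $N$. So Remark~2 also holds for all degenerate matrices.

\end{document}
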